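\documentclass{llncs}
\usepackage{amsmath,amssymb}

\title{Vicious Circle Principle and the Ramified Hierarchy in ASP with Infinite Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\newcommand{\Alog}{\mathcal{A}log}
\newcommand{\Splus}{\mathcal{S}log^+}
\newcommand{\Slog}{\mathcal{S}log}
\newcommand{\Flog}{\mathcal{F}log}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PN}{\mathcal{P}(\mathbb{N})}
\newcommand{\Rep}{\mathcal{R}}
\newcommand{\Def}{\mathrm{Def}}
\newcommand{\AS}{\mathrm{AS}}
\newcommand{\naf}{\mathit{not}\ }
\newcommand{\ck}{\omega_1^{\mathrm{CK}}}
\def\st{\medskip\noindent}

\begin{document}
\maketitle

\begin{abstract}
Gelfond and Zhang gave two formalizations of the Vicious Circle Principle for answer set programs with infinite sets: a strong one, in the language $\Alog$, and a weak one, in $\Splus$. We study which sets these languages can form. We consider finite programs over the natural numbers whose rule bodies may apply finitely many hyperarithmetical aggregates and set relations to extensions of predicates. A set is formed if it is the extension of a predicate in all answer sets of a consistent program. We prove that the formed sets are always exactly the sets of numbers in one level $L_\alpha$ of G\"odel's ramified hierarchy, and that the expressive powers of all such languages are well-ordered. This remains true if the semantics of Son and Pontelli and of Faber, Pfeifer and Leone are included. Under the strong principle only two levels occur: the hyperarithmetical sets if no set atom can be true of an infinite set, and the $\Delta^1_2$ sets otherwise. Under the weak principle infinitely many levels occur, but the level never exceeds that of the strong principle with the same constructs. The aggregate $min$ alone takes $\Alog$, but not $\Splus$, beyond the hyperarithmetical sets.
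\end{abstract}

\section{Introduction}

This paper starts from the work of Gelfond and Zhang \cite{GZ16}, who use the Vicious Circle Principle (VCP) to decide when a set name in a logic program denotes a set. Their language $\Alog$ follows a \emph{strong} VCP: a rule may use a set only after all of its members have been derived. Their language $\Splus$ follows a \emph{weak} VCP: it is enough to have derived a part of the set which guarantees the required property. Both languages allow infinite sets and arbitrary aggregates on them.

In the foundations of mathematics, a version of VCP is judged by the sets it admits. Russell \cite{Rus08} implemented the principle by arranging sets in orders, each defined by quantification over the earlier ones. G\"odel continued this \emph{ramified hierarchy} through the ordinals and obtained the levels $L_\alpha$ of the constructible universe (see \cite{God44}). Kreisel \cite{Kre60} proposed to identify the \emph{predicative} sets of numbers, those definable without vicious circles, with the hyperarithmetical sets. These are the sets of numbers in $L_{\ck}$, where $\ck$ is the first nonrecursive ordinal.

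We ask the same question about the principles of \cite{GZ16}: \emph{which sets do they allow a program to form?} The following programs show that the answer is not the one suggested by the words ``strong'' and ``weak''.

\begin{example}\label{e1}
Let $child$ be a binary relation on the natural numbers, given by facts. Program $P_0$ has the rules
\begin{verbatim}
c(S,0).
c(S,X+1) :- child(S,X), good(X).
good(S)  :- min{X : c(S,X)} = 0.
\end{verbatim}
The body of the last rule is true in every model. In $\Splus$ the fact $c(s,0)$ justifies it, and $P_0$ is always consistent. In $\Alog$ the whole set $\{X:c(s,X)\}$ has to be derived before $good(s)$, and this requires $good(x)$ for all children $x$ of $s$. So $P_0$ is consistent in $\Alog$ iff $child$ has no infinite path. Program $P_1$ has the rules

\st{\tt c(S,X) :- child(S,X), good(X).\\
good(S) :- \{X : child(S,X)\} $\subseteq$ \{X : c(S,X)\}.\\
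:- not good(S).}

\st It performs the same test in both languages.
\end{example}

Well-foundedness is the standard example of an impredicative notion. A semantics which rejects circular derivations can thus give the programmer an impredicative tool, and a stricter semantics can give more. In addition, an aggregate can be an almost arbitrary function on sets, so one might expect no order at all among the resulting languages. Our main result is that Russell's hierarchy reappears, although neither orders nor ordinals occur in the programs.

We work with finite programs over the natural numbers. Set atoms occur in rule bodies, the condition of a set name is a single atom, and each language has finitely many aggregates and set relations, all hyperarithmetical. In this setting we
\begin{itemize}
\item Prove that the sets formed in any such language are exactly the sets of numbers in some level $L_\alpha$, and that the expressive powers of all these languages are well-ordered (Theorem~\ref{ram}). This covers $\Alog$, $\Splus$ and the semantics of \cite{SP07} and \cite{FPL11}.
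\item Prove a dichotomy for the strong VCP (Theorem~\ref{strong}). If no set atom can be true of an infinite set, $\Alog$ forms exactly the hyperarithmetical sets. Otherwise it forms exactly the $\Delta^1_2$ sets, and its consistency problem is $\Sigma^1_2$-complete.
\item Characterize the expressive powers which occur under the weak VCP (Theorem~\ref{weak}). They give infinitely many intermediate levels.
\item Compute the levels of the standard constructs, and show that, with the same constructs, $\Alog$ is at least as expressive as each of the other three languages. We also show that no semantics between $\Alog$ and that of \cite{FPL11} is predicative once the subset relation is allowed (Corollaries~\ref{compare} and~\ref{standard}).
\end{itemize}

\section{Syntax and Semantics of the Languages}

\subsection{Syntax}

We use the lightface classes $\Sigma^1_n$, $\Pi^1_n$ and $\Delta^1_n$ of the analytical hierarchy. \emph{Hyperarithmetical} means $\Delta^1_1$. Finite objects are coded by numbers, and countable sequences of sets by single sets, in the usual recursive way. A \emph{class} is a subset of $\PN$.

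A \emph{set relation} is a $\Delta^1_1$ relation $R(\bar k;\bar U)$ between a tuple $\bar k$ of numbers and a tuple $\bar U=(U_1,\dots,U_n)$ of subsets of $\N$. A \emph{repertoire} $\Rep$ is a finite collection of set relations. An \emph{aggregate} is a partial function from $\PN$ to $\N$ with a $\Delta^1_1$ graph. The repertoire of a finite collection of aggregates consists of the relations
\[
f(U)\odot k \qquad\text{and}\qquad f(U_1)\odot g(U_2),
\]
where $f$ and $g$ are in the collection and $\odot$ is one of $<,\le,=,\ne,\ge,>$. Such a relation fails when a value is undefined. This agrees with \cite{GZ16}, where the reducts treat false and undefined atoms alike. Some definability assumption is necessary for our question, since an unrestricted aggregate can serve as an oracle for any set.

Terms are built from variables and numerals by $+$ and $\times$. A \emph{set name} has the form $\{X:p(\bar t,X)\}$, where $X$ does not occur in $\bar t$. We abbreviate it by $p[\bar t\,]$. A \emph{set atom} has the form $R(\bar t;S_1,\dots,S_n)$, where $R\in\Rep$ and the $S_j$ are set names. The head of a \emph{rule} is a finite, possibly empty, disjunction of ordinary atoms. Its body is a finite list of ordinary atoms, ordinary atoms preceded by $not$, arithmetic comparisons and set atoms. A \emph{program} is a finite set of rules, and it is \emph{regular} if it has no set atoms. Free variables range over $\N$, and a rule stands for all of its ground instances. We do not consider the classical negation, uninterpreted function symbols, compound conditions and set introduction rules of \cite{GZ16}.

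\subsection{Semantics}

Inclusion between tuples of sets is understood coordinatewise. The \emph{elements} of $\bar U$ are the pairs $(j,x)$ with $x\in U_j$. A tuple is \emph{finite} if it has finitely many elements.

\begin{definition}[Support]
A tuple $\bar W\subseteq\bar U$ is a \emph{support} of $R(\bar k;\cdot)$ in $\bar U$ if $R(\bar k;\bar V)$ holds whenever $\bar W\subseteq\bar V\subseteq\bar U$.
\end{definition}

Being a support is a $\Pi^1_1$ property. Supports are closed upwards within $\bar U$. Hence a support is \emph{minimal} under inclusion iff deleting any one of its elements gives a tuple which is not a support. This last condition is $\Sigma^1_1$.

For a set $H$ of ground atoms, the value of $p[\bar t\,]$ in $H$ is $\{x:p(\bar t,x)\in H\}$. We write $\bar S^H$ for the tuple of values of the names $\bar S$. A ground set atom $C=R(\bar k;\bar S)$ is \emph{true} in $H$ if $R(\bar k;\bar S^H)$ holds.

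Fix a program $\Pi$ and a set $A$ of ground atoms. Consider the ground rules all of whose set atoms are true in $A$. A \emph{selection} assigns to each occurrence of a set atom $R(\bar k;\bar S)$ in these rules a minimal support of $R(\bar k;\cdot)$ in $\bar S^A$. If $C=R(\bar k;\bar S)$ is true in $A$ and $H\subseteq A$, we say that $H$ \emph{establishes} $C$ under the following condition, which depends on the language:
\begin{center}
\begin{tabular}{l@{\qquad}l}
$\Alog$ & $\bar S^H=\bar S^A$;\\
$\Splus$ & $\bar S^H$ includes the support selected for this occurrence of $C$;\\
$\Slog$ & $\bar S^H$ is a support of $R(\bar k;\cdot)$ in $\bar S^A$;\\
$\Flog$ & $C$ is true in $H$.
\end{tabular}
\end{center}

\begin{definition}[Answer Set]
Let $\Pi^A$ consist of the ground rules of $\Pi$ whose bodies are true in $A$. A set $H\subseteq A$ is \emph{closed} if it meets the head of every rule of $\Pi^A$ whose positive ordinary body atoms belong to $H$ and whose set atoms are established by $H$. The set $A$ is an \emph{answer set} of $\Pi$ if $A$ is closed and no proper subset of $A$ is closed. In $\Splus$ this must hold for some selection.
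\end{definition}

In each language $A$ itself is closed iff it satisfies the rules of $\Pi$. For $\Alog$ and $\Splus$ the definition restates that of \cite{GZ16}: the closed sets are the subsets of $A$ which satisfy the Gelfond--Lifschitz reduct \cite{GL91} of the set reduct. The third line of the table is the conditional satisfaction of \cite{SP07}, applied here also to disjunction and infinite sets. The fourth gives the semantics of \cite{FPL11}. On regular programs all four give the usual answer sets.

A \emph{language} is one of the four semantics together with a repertoire, for instance $\Alog[\Rep]$. We write $\AS(\Pi)$ for the class of answer sets of $\Pi$.

\begin{example}[No minimal support]\label{e2}
Let $f$ be $0$ on infinite sets and undefined on finite ones. The program
\begin{verbatim}
p(X).
q :- f{X : p(X)} = 0.
\end{verbatim}
has an answer set in $\Alog$. The supports of its set atom are the infinite sets, and none of them is minimal. So there is no selection, and no answer set in $\Splus$. Thus the inclusion of $\Alog$ answer sets in $\Splus$ answer sets \cite[Theorem~1]{GZ16} requires the existence of minimal supports. We do not use this inclusion.
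\end{example}

\subsection{Formation of Sets}

\begin{definition}[Defined Classes and Formed Sets]
A program $\Pi$ with a distinguished unary predicate $p$ \emph{defines} the class of values of $\{X:p(X)\}$ in its answer sets. It \emph{forms} a set $Z\subseteq\N$ if it defines $\{Z\}$. The \emph{expressive power} $\Def(\mathcal L)$ of a language $\mathcal L$ is the collection of classes defined by its programs.
\end{definition}

In other words, $\Pi$ forms $Z$ if it is consistent and the set name denotes $Z$ in every answer set.

We need the following standard facts \cite{Bar75,Mos09,Sac90}. A tree is a nonempty set of finite sequences closed under initial segments. It is well-founded if it has no infinite branch, and then $|T|$ denotes its rank. The first ordinal not recursive in $Y$ is $\omega_1^Y$.
\begin{description}
\item[F1.] For every $\Pi^1_1$ class $P$ there is a recursive tree $T$ of pairs of sequences of equal length such that $Y\in P$ iff the tree $T_Y=\{s:(Y{\restriction}|s|,s)\in T\}$ is well-founded. In that case $|T_Y|<\omega_1^Y$. The same holds for classes of pairs.
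\item[F2.] For $n=1,2$, the class $\{X\}$ is $\Sigma^1_n$ in $Z$ iff the set $X$ is $\Delta^1_n$ in $Z$. The $\Delta^1_1$ sets are those in $\PN\cap L_{\ck}$. The $\Delta^1_2$ sets are those in $\PN\cap L_{\delta^1_2}$, where the admissible ordinal $\delta^1_2$ is the supremum of the $\Delta^1_2$ well-orderings of $\N$.
\item[F3.] (Kond\^o--Addison) Every nonempty $\Pi^1_1$ class contains a \emph{$\Pi^1_1$ singleton}, that is, a set $Z$ such that $\{Z\}$ is $\Pi^1_1$.
\end{description}

For a class $K$, let $\Sigma(K)$ be the collection of classes
\[
\{X:\exists Y\in K\ \varphi(X,Y)\},\qquad \varphi\in\Sigma^1_1 .
\]
Then $K\in\Sigma(K)$, and $K'\in\Sigma(K)$ implies $\Sigma(K')\subseteq\Sigma(K)$. The $\Sigma^1_2$ classes are exactly the members of the collections $\Sigma(P)$ with $P\in\Pi^1_1$.

The next three lemmas adapt familiar arguments \cite{LT94,MNR94,EG97,GZ16} to our four semantics.

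\begin{lemma}[Supportedness and Splitting]\label{split}
In every language:
\begin{enumerate}
\item Each atom of an answer set $A$ of $\Pi$ occurs in the head of a rule of $\Pi^A$.
\item If no head predicate of $\Pi_2$ occurs in $\Pi_1$, then the answer sets of $\Pi_1\cup\Pi_2$ are the answer sets of the programs $A_1\cup\Pi_2$, where $A_1\in\AS(\Pi_1)$ is read as a possibly infinite set of facts.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $a\in A$ occurs in no such head, then $A\setminus\{a\}$ is closed.

(2) Let $A$ satisfy $\Pi_1\cup\Pi_2$, and let $A_1$ consist of its atoms whose predicates are not head predicates of $\Pi_2$. By (1), $A_1$ is the only possible set of facts in the statement. A selection for the union is a pair of selections for the parts. If $H_1\subsetneq A_1$ is closed for $\Pi_1$, then $H_1\cup(A\setminus A_1)$ is closed for the union. A set closed for $A_1\cup\Pi_2$ is also closed for the union. This proves one direction. For the other, let $H$ be closed for the union. Then $H\cap A_1$ is closed for $\Pi_1$ and so equals $A_1$. Hence $H$ is closed for $A_1\cup\Pi_2$, and $H=A$. \qed
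\end{proof}

\begin{lemma}[Regular Layers]\label{layer}
Let $\varphi(\bar Y,\bar Z)$ be a $\Sigma^1_1$ property of relations on $\N$. There is a regular program without disjunction, with predicates $\bar y$ occurring only in bodies, such that for any facts giving $\bar y$ the values $\bar Y$, the values of predicates $\bar z$ in the answer sets are exactly the $\bar Z$ with $\varphi(\bar Y,\bar Z)$.

Consequently, $\Def(\mathcal L)$ contains all $\Sigma^1_1$ classes and all classes $\AS(\Pi)$ for programs $\Pi$ of $\mathcal L$. It includes $\Sigma(K)$ whenever it contains $K$.
\end{lemma}

\begin{proof}
Write $\varphi$ as $\exists U\,\theta$, where $\theta$ is an arithmetical formula built with $\wedge$, $\neg$ and $\exists$. Guess $\bar Z$ and $U$ by pairs of rules $z(\bar X)\leftarrow\naf z'(\bar X)$ and $z'(\bar X)\leftarrow\naf z(\bar X)$. Introduce a fresh predicate for each subformula of $\theta$, defined by one rule from the predicates of its immediate subformulas. Add a constraint requiring $\theta$. All claims now follow from Lemma~\ref{split}, by placing such a program, with fresh head predicates, on top of a given one. \qed
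\end{proof}

A \emph{cylinder} is a condition on $H$ of the form $H\cap F=G$, where $F$ and $G$ are finite sets of atoms.

\begin{lemma}[Upper Bounds]\label{upper}
The following hold uniformly in $\Pi$.
\begin{enumerate}
\item $\AS(\Pi)$ is $\Pi^1_1$ in $\Alog$, $\Slog$ and $\Flog$, and $\Sigma^1_2$ in $\Splus$. Hence all defined classes are $\Sigma^1_2$.
\item Suppose that, for $C$ true in $A$, ``$H$ establishes $C$'' is a disjunction of a family of cylinders which is $\Delta^1_1$ uniformly in $C$, $A$ and the selection. Then ``$A$ is closed and no proper subset of $A$ is closed'' is $\Delta^1_1$ in $A$ and the selection.
\item If no relation of $\Rep$ holds of an infinite tuple, then $\AS(\Pi)$ is $\Sigma^1_1$ in all four semantics.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Membership in $\Pi^A$ is $\Delta^1_1$, and ``$H$ establishes $C$'' is $\Pi^1_1$. So ``$H$ is not closed'' is $\Pi^1_1$, and it remains so under the quantifier $\forall H\subsetneq A$. In $\Splus$ we also quantify existentially over selections. Being a selection is the conjunction of a $\Pi^1_1$ and a $\Sigma^1_1$ condition.

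(2) The subsets of $A$ which are not closed form the union of a uniformly $\Delta^1_1$ family of cylinders. No proper subset of $A$ is closed iff for each $a\in A$ this family covers the compact space of subsets of $A\setminus\{a\}$, that is, iff for each $a\in A$ some finite subfamily does. Whether a given finite family covers this space is decidable from $A$. So only number quantifiers are added.

(3) If $R(\bar k;\bar S)$ is true in $A$, then $\bar S^A$ is finite. The quantifier in the definition of support therefore ranges over a finite set. So (2) applies, and being a selection is $\Delta^1_1$. \qed
\end{proof}

\section{Sets Formed under the Strong VCP -- Language $\Alog$}

\begin{theorem}[Dichotomy for the Strong VCP]\label{strong}
Let $\Rep$ be a repertoire. Put $n=1$ if no relation of $\Rep$ holds of an infinite tuple, and $n=2$ otherwise. Then $\Alog[\Rep]$ defines exactly the $\Sigma^1_n$ classes and forms exactly the $\Delta^1_n$ sets. Its consistency problem is $\Sigma^1_n$-complete.
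\end{theorem}

The proof generalizes program $P_0$. The infinite tuples of which a relation holds may all be too complicated for a regular program to form, so the program guesses one. It is arranged so that a wrong guess can lose answer sets but cannot create incorrect ones. We state the construction for both principles.

\begin{lemma}[Well-foundedness Test]\label{test}
Every $\Pi^1_1$ class is defined by a program without disjunction
\begin{enumerate}
\item of $\Alog[\Rep]$, if some $R(\bar k;\cdot)$ with $R\in\Rep$ holds of an infinite tuple;
\item of $\Splus[\Rep]$, if some $R(\bar k;\cdot)$ with $R\in\Rep$ has an infinite minimal support in some tuple.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix such $R$ and $\bar k$. Call $(\bar W,\bar U)$ a \emph{key} if $\bar W\subseteq\bar U$, the tuple $\bar W$ is infinite, $R(\bar k;\bar U)$ holds, and
\begin{itemize}
\item in case 1, $\bar W=\bar U$;
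\item in case 2, no tuple obtained by deleting one element of $\bar W$ is a support of $R(\bar k;\cdot)$ in $\bar U$.
\end{itemize}
Being a key is $\Sigma^1_1$. Call a key \emph{genuine} if $\bar W$ is a support in $\bar U$. By hypothesis a genuine key exists.

Let $P$ be a $\Pi^1_1$ class, with trees $T_Y$ as in F1. Identify finite sequences with numbers. By Lemma~\ref{layer} there is a regular program which guesses a set $Y$ and a key, and computes the following relations:
\begin{itemize}
\item $node(s)$ iff $s\in T_Y$, and $out(s)$ iff $s\notin T_Y$;
\item $up_j(s,x)$ iff $s\in T_Y$ and $x\in U_j$;
\item $link_j(s,x,s')$ iff $s\in T_Y$ and, for some $m$, $s'=s^\frown m$ and $(j,x)$ is the $m$-th element of $\bar W$ in the order of codes.
\end{itemize}
On top of it place the following rules, where $j$ runs over the set arguments of $R$:
\[
\begin{array}{rcl}
good(S)&\leftarrow& out(S).\\
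good(S)&\leftarrow& node(S),\ R(\bar k;c_1[S],\dots,c_n[S]).\\
c_j(S,X)&\leftarrow& link_j(S,X,S'),\ good(S').\\
c_j(S,X)&\leftarrow& up_j(S,X),\ good(S).\\
&\leftarrow& node(S),\ \naf good(S).
\end{array}
\]
Fix an answer set of the regular part and treat it as a set of facts. By Lemma~\ref{split} there is just one candidate $A$ for an answer set extending it. In $A$ all atoms $good(s)$ hold, and the tuple $\bar c[s]=(c_1[s],\dots,c_n[s])$ has value $\bar U$ for $s\in T_Y$ and is empty otherwise. This $A$ satisfies the rules.

Suppose that $T_Y$ has a branch $b$. Obtain $H$ from $A$ as follows. For every $i$, delete $good(b{\restriction}i)$, and reduce $\bar c[b{\restriction}i]$ to $\bar W$ without its $b(i)$-th element. The reduced tuple does not establish the set atom: in case 1 it differs from $\bar U$, and in case 2 it includes no support. Every instance of the third or fourth rule in the set $\Pi^A$ whose head was deleted has a deleted $good$ atom in its body. So $H$ is closed, and $A$ is not an answer set.

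Now suppose that $T_Y$ is well-founded and the key is genuine. In case 2, select the minimal support $\bar W$ for each $s\in T_Y$. For other $s$, select the empty tuple if the set atom is true. Let $H$ be closed. It contains the facts, and so it contains $good(s)$ for $s\notin T_Y$. If $s\in T_Y$ and $H$ contains $good(s^\frown m)$ for all $m$, then the third rule gives $\bar W\subseteq\bar c[s]^H$, and the second gives $good(s)\in H$. By induction on $T_Y$, the set $H$ contains all $good$ atoms. The fourth rule then gives $H=A$.

Thus the values of $Y$ in answer sets are exactly the members of $P$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{strong}]
For $n=1$ the description of the defined classes follows from Lemmas~\ref{layer} and~\ref{upper}(3). For $n=2$ it follows from Lemmas~\ref{layer}, \ref{upper}(1) and~\ref{test}(1). The formed sets are then given by F2.

Consistency is $\Sigma^1_n$ because Lemma~\ref{upper} is uniform in the program. For hardness, let $E\subseteq\N$ be $\Sigma^1_n$, and let $\Pi$ with predicate $p$ define $\{\{e\}:e\in E\}$. Then $\Pi\cup\{\leftarrow\naf p(e)\}$ is consistent iff $e\in E$. \qed
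\end{proof}

\section{Sets Formed under the Weak VCP -- Language $\Splus$}

Lemma~\ref{test} might suggest that $\Splus$ is predicative whenever its minimal supports are finite. This is not so. The statement that a finite tuple is a support quantifies over the subsets of an infinite set, and a program can use the semantics to verify such statements.

Let $B_\Rep$ be the $\Pi^1_1$ class of quadruples $(R,\bar k,\bar W,\bar U)$ such that $R\in\Rep$ and $\bar W$ is a finite support of $R(\bar k;\cdot)$ in $\bar U$. For any class $K$ put
\[
K^*=\{(I,(Y_i)_{i\in\N}) : I\subseteq\N\text{ and }Y_i\in K\text{ for all }i\in I\}.
\]
This class is nonempty, and it is $\Pi^1_1$ if $K$ is.

\begin{theorem}[Classification for the Weak VCP]\label{weak}
The expressive powers of the languages $\Splus[\Rep]$ are exactly the collections $\Sigma(P^*)$, where $P$ is a $\Pi^1_1$ class. More precisely:
\begin{enumerate}
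\item If some relation of $\Rep$ has an infinite minimal support, then $\Splus[\Rep]$ defines exactly the $\Sigma^1_2$ classes.
\item Otherwise $\Def(\Splus[\Rep])=\Sigma(B_\Rep^*)$.
\item For every $\Pi^1_1$ class $P$ there is an aggregate with an arithmetical graph whose repertoire $\Rep$ satisfies $\Def(\Splus[\Rep])=\Sigma(P^*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) This follows from Lemmas~\ref{layer}, \ref{upper}(1) and~\ref{test}(2). By F1, the $\Sigma^1_2$ classes are the members of $\Sigma(P^*)$ for the class $P$ of well-founded trees. So (1)--(3) imply the first sentence of the theorem.

\st(2) Here all minimal supports are finite. A selection for $\Pi$ and $A$ is therefore a member of $B^*_\Rep$, indexed by the relevant occurrences of set atoms, which satisfies two conditions. Its entries must match these occurrences and their values in $A$, and no deletion of one element from a listed support may leave a support. Both conditions are $\Sigma^1_1$. Since the selected supports are finite, Lemma~\ref{upper}(2) applies to the rest of the definition of answer set. Hence $\AS(\Pi)$, and with it every class defined by $\Pi$, belongs to $\Sigma(B_\Rep^*)$.

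For the converse it suffices, by Lemma~\ref{layer}, to define $B^*_\Rep$. A regular program guesses $I$ and a sequence whose entries for $i\in I$ are quadruples $(R_i,\bar k_i,\bar W_i,\bar U_i)$ with $\bar W_i$ finite and included in $\bar U_i$. For each $R\in\Rep$ it computes separate predicates $act$, $low_j$ and $up_j$. The atom $act(i,\bar k)$ holds iff $i\in I$, $R_i=R$ and $\bar k_i=\bar k$. For such an \emph{active} index, $low_j[i,\bar k]$ and $up_j[i,\bar k]$ are the $j$-th coordinates of $\bar W_i$ and $\bar U_i$. For other indices they are empty. For each $R$ add the following rules, again with separate predicates:
\[
\begin{array}{rcl}
c_j(J,\bar K,X)&\leftarrow& low_j(J,\bar K,X).\\
c_j(J,\bar K,X)&\leftarrow& up_j(J,\bar K,X),\ ok(J,\bar K).\\
ok(J,\bar K)&\leftarrow& act(J,\bar K),\ R(\bar K;c_1[J,\bar K],\dots,c_n[J,\bar K]).\\
&\leftarrow& act(J,\bar K),\ \naf ok(J,\bar K).
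\end{array}
\]
Over an answer set of the regular part there is one candidate $A$. At active indices $ok$ holds and $\bar c$ has value $\bar U_i$. At other indices $ok$ fails and $\bar c$ is empty.

Suppose that some $\bar W_i$ with $i\in I$ is not a support. Then it includes no support. Deleting the corresponding $ok$ atom and reducing $\bar c[i,\bar k_i]$ to $\bar W_i$ gives a closed proper subset of $A$, whatever the selection.

Suppose that all these $\bar W_i$ are supports. They are finite, so we can select a minimal support within each of them. For true set atoms at inactive indices select the empty tuple. The first, third and second rules, in this order, show that every closed set equals $A$. Thus the guesses which extend to answer sets are exactly the members of $B_\Rep^*$.

\st(3) Let $T_y$ be the trees of $P$, with sets $y$ viewed as infinite binary sequences. Identify $\N$ with the disjoint union of the set of binary strings and a copy of $\N$. A set $V$ then has a part $V^0$ consisting of strings and a part $V^1$ consisting of numbers. Let
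\[
G(V)=\{y: \text{all but finitely many initial segments of $y$ belong to }V^0\}.
\]
By K\"onig's lemma, some member of $G(V)$ extends a string $\sigma$ iff, for some $m$, there are arbitrarily long strings extending $\sigma$ all of whose initial segments of length at least $m$ are in $V^0$. This condition is arithmetical. Hence it is arithmetical whether $G(V)$ has no members, one member or more than one. If there is exactly one, it is uniformly arithmetical in $V$.

Say that an infinite set $\{z_0<z_1<\cdots\}$ \emph{bounds} a tree if there are a number $m$ and a branch $b$ of the tree with $b(i)\le z_{i+m}$ for all $i$. This property is arithmetical, again by K\"onig's lemma. It is unaffected by finite changes of the set. If a tree has a branch, then every infinite set has a subset which bounds the tree.

Call $V$ \emph{bad} if either $G(V)$ has more than one member, or $G(V)=\{y\}$ and $V^1$ is infinite and bounds $T_y$. Badness is arithmetical and is unaffected by finite changes of $V$. Since $G$ is monotone, a set $U$ has a bad subset iff
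\begin{equation}\label{badsub}
|G(U)|\ge2,\quad\text{or}\quad G(U)=\{y\},\ U^1\text{ is infinite and }y\notin P.
\end{equation}

Let $f$ be undefined on bad sets and $0$ on all others, and let $\Rep$ be its repertoire. A relation of $\Rep$ holds iff none of its set arguments is bad and its comparison is true for the value $0$. As badness ignores finite changes, deleting an element from a support leaves a support. So only the empty tuple can be a minimal support, and (2) applies. For the same reason, a finite $\bar W\subseteq\bar U$ is a support iff the comparison is true and no coordinate of $\bar U$ has a bad subset.

By (\ref{badsub}), membership of a quadruple in $B_\Rep$ is therefore an arithmetical condition together with at most two conditions $y\in P$. These $y$ are obtained arithmetically from the quadruple. Hence $B^*_\Rep\in\Sigma(P^*)$.

Conversely, let $U_y$ consist of all initial segments of $y$ and all numbers. By (\ref{badsub}), $y\in P$ iff $\emptyset$ is a support of $f(\cdot)=0$ in $U_y$. Hence $P^*\in\Sigma(B^*_\Rep)$, and the two collections are equal. \qed
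\end{proof}

\begin{corollary}[Intermediate Levels]\label{between}
For every $\Pi^1_1$ singleton $Z$ there is an aggregate with an arithmetical graph with which $\Splus$ forms exactly the sets hyperarithmetical in $Z$. Each of these collections is a proper part of the $\Delta^1_2$ sets, and together they exhaust the $\Delta^1_2$ sets. Infinitely many of them are distinct.
\end{corollary}

\begin{proof}
For $P=\{Z\}$, the collection $\Sigma(P^*)$ consists of the classes which are $\Sigma^1_1$ in $Z$. So Theorem~\ref{weak}(3) and F2 give the first claim. The set $Z$ is $\Delta^1_2$, and so is its hyperjump, which is not hyperarithmetical in $Z$. If $X$ is $\Delta^1_2$, then $\{X\}$ is the projection of a $\Pi^1_1$ class of pairs. By F3 some $\Pi^1_1$ singleton computes $X$. Applying this to the hyperjump of $Z$ shows that each of the collections is properly included in another. \qed
\end{proof}

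The aggregates just constructed have true atoms without minimal supports, as in Example~\ref{e2}. An intermediate level also occurs without this feature.

\begin{example}[Finite supports everywhere]
Let $\mathcal O$ be Kleene's complete $\Pi^1_1$ set. Let $T$ be a recursive tree which has a branch starting with $e$ iff $e\notin\mathcal O$. Say that a nonempty set $\{v_0<v_1<\cdots\}$ \emph{covers} a sequence $b$ of the same length if $b(0)=v_0$ and $b(i)\le v_i$ for all $i$. Let $g$ be undefined on the infinite sets which cover a branch of $T$, and $0$ on all other sets.

By K\"onig's lemma, $g$ has an arithmetical graph, and every infinite set in its domain has a neighbourhood within the domain. Suppose that $W$ is an infinite support of $g(\cdot)=0$ in $U$. The sets between $W$ and $U$ form a compact space, so some finite initial segment of $W$ is already a support. Thus every true atom has a minimal support, and all minimal supports are finite.

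A finite $W\subseteq U$ fails to be a support iff $U$ is infinite and some finite set between $W$ and $U$ covers a node of $T$ which lies on a branch. So, for the repertoire $\Rep$ of $g$, the class $B_\Rep$ is arithmetical in $\mathcal O$. Moreover, $e\in\mathcal O$ iff $\{e\}$ is a support in $\{e,e+1,\dots\}$. Since the condition $\mathcal O\subseteq X$ is $\Sigma^1_1$, it follows that $\{\mathcal O\}\in\Sigma(B^*_\Rep)$. By Theorem~\ref{weak}(2), $\Splus[\Rep]$ forms exactly the sets hyperarithmetical in $\mathcal O$.
\end{example}

\section{VCP Based Languages and the Ramified Hierarchy}

\begin{theorem}[Ramification]\label{ram}
Consider all languages $\Alog[\Rep]$, $\Splus[\Rep]$, $\Slog[\Rep]$ and $\Flog[\Rep]$, where $\Rep$ ranges over finite collections of hyperarithmetical set relations.
\begin{enumerate}
\item Their expressive powers are well-ordered by inclusion.
\item For each of them there is an ordinal $\alpha$ with $\ck\le\alpha\le\delta^1_2$ such that the sets formed in the language are exactly the members of $\PN\cap L_\alpha$.
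\end{enumerate}
\end{theorem}

The proof uses only one property of the languages. Every class they define can be obtained from a $\Pi^1_1$ class which they also define.

\begin{definition}[Certified Collection]
A collection $\mathcal D$ of classes is \emph{certified} if
\begin{itemize}
\item it contains the $\Sigma^1_1$ classes, and includes $\Sigma(K)$ for each $K\in\mathcal D$;
\item each of its members belongs to $\Sigma(P)$ for some $\Pi^1_1$ class $P\in\mathcal D$.
\end{itemize}
\end{definition}

\begin{proposition}\label{cert}
The expressive power of every language is certified.
\end{proposition}

\begin{proof}
The first condition is Lemma~\ref{layer}. In $\Alog$, $\Slog$ and $\Flog$, a class defined by $\Pi$ lies in $\Sigma(\AS(\Pi))$. The class $\AS(\Pi)$ is definable and $\Pi^1_1$ by Lemmas~\ref{layer} and~\ref{upper}. For $\Splus$, Theorem~\ref{weak} shows that the expressive power is $\Sigma(P^*)$, where $P^*$ is $\Pi^1_1$. \qed
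\end{proof}

We need three more standard facts \cite{Bar75,CY15,Dev84}.
\begin{description}
\item[F4.] For $\gamma=\omega_1^Y$, both $L_\gamma$ and $L_\gamma[Y]$ are admissible sets. If an admissible set contains a well-founded tree, it contains its rank function. If it contains $\omega$, it contains every subset of $\omega$ which is $\Delta_1$ over it, with parameters.
\item[F5.] (Spector--Gandy) For a $\Sigma_1$ formula $\psi$ of set theory, the relation between $n$ and $Y$ given by $L_{\omega_1^Y}[Y]\models\psi(n,Y)$ is $\Pi^1_1$.
\item[F6.] The map $\xi\mapsto L_\xi$ is uniformly $\Sigma_1$ over admissible sets. For a limit ordinal $\lambda>\omega$, the structure $L_\lambda$ has a well-ordering definable without parameters, and every elementary substructure of $L_\lambda$ collapses to some $L_{\lambda'}$ with $\lambda'\le\lambda$.
\end{description}

The next lemma says that any witness for a formed set supplies enough ordinals to construct that set.

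\begin{lemma}[Witnesses Bound Levels]\label{bound}
Let $Q$ be a $\Pi^1_1$ class of pairs, all of which have the same first component $X$. Then for every $(X,Y)\in Q$ we have $X\in L_\gamma$, where $\gamma=\omega_1^{(X,Y)}$.
\end{lemma}

\begin{proof}
By F1, take a recursive tree $T$ of triples such that $(X',Y')\in Q$ iff $T_{X',Y'}$ is well-founded. Fix $(X,Y)\in Q$ and let $\beta=|T_{X,Y}|$. Then $\beta<\gamma$.

List the finite sequences of numbers recursively as $s_0,s_1,\dots$, with $|s_i|\le i$. Let $S$ be the tree of triples $(\sigma,\tau,r)$ of sequences of a common length $\ell$ with the following properties. The sequences $\sigma$ and $\tau$ are binary, $r$ has values in $\beta+1$, and for all $i,j<\ell$,
\[
s_i\subsetneq s_j\ \text{ and }\ (\sigma{\restriction}|s_j|,\ \tau{\restriction}|s_j|,\ s_j)\in T
\quad\text{imply}\quad r(i)>r(j).
\]
The definition of $S$ refers to $T$ and $\beta$, but not to $X$ or $Y$. As $L_\gamma$ is admissible and contains $T$ and $\beta$, we have $S\in L_\gamma$.

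If $(X',Y',r)$ is a branch of $S$, then $r$ shows that $T_{X',Y'}$ is well-founded. So $(X',Y')\in Q$ and $X'=X$. Conversely, the rank function of $T_{X,Y}$ gives a branch of $S$.

For $n\in\N$ and $d\in\{0,1\}$, let $S_{n,d}$ consist of the nodes of $S$ which have length at most $n$ or satisfy $\sigma(n)=d$. This tree belongs to $L_\gamma$. It is well-founded iff $X(n)\ne d$, where we identify $X$ with its characteristic function. By F4, $X(n)\ne d$ iff $L_\gamma$ contains a map from $S_{n,d}$ to the ordinals which decreases along extensions. So both $X$ and its complement are $\Sigma_1$ over $L_\gamma$ with parameter $S$. By F4 again, $X\in L_\gamma$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{ram}]
By Proposition~\ref{cert} it suffices to prove both claims for certified collections.

\st(1) For each $\Pi^1_1$ class $P$ fix trees $T^P_Y$ as in F1, and put
\[
h(P)=\sup\{|T^P_Y|+1:Y\in P\}.
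\]
Write $T\preceq T'$ if some map from $T$ to $T'$ preserves proper extension. This relation is $\Sigma^1_1$. For well-founded $T'$ it holds iff $T$ is well-founded and $|T|\le|T'|$. Hence $h(P)\le h(Q)$ implies
\[
P=\{Y:\exists Z\in Q\ \ T^P_Y\preceq T^Q_Z\}\in\Sigma(Q).
\]
So the $\Pi^1_1$ members of a certified collection form an initial segment of the $\Pi^1_1$ classes ordered by $h$. The collection is the union of the $\Sigma(P)$ over this segment. Initial segments of a set of ordinals are well-ordered by inclusion, and (1) follows.

\st(2) Let $\mathcal D$ be certified, and let $\mathcal F=\{X:\{X\}\in\mathcal D\}$. The collection $\mathcal D$ contains all $\Sigma^1_1$ classes and only $\Sigma^1_2$ classes. So F2 gives
\[
\PN\cap L_{\ck}\ \subseteq\ \mathcal F\ \subseteq\ \PN\cap L_{\delta^1_2}.
\]
For $X\in\mathcal F$, let $\lambda(X)$ be the least limit ordinal $\lambda>\omega$ with $X\in L_\lambda$. Then $\lambda(X)<\delta^1_2$. We show that
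\begin{equation}\label{down}
\PN\cap L_{\lambda(X)}\subseteq\mathcal F .
\end{equation}
This proves (2), with $\alpha$ the supremum of $\ck$ and all the $\lambda(X)$.

Fix $X\in\mathcal F$, put $\lambda=\lambda(X)$, and let $Z\in\PN\cap L_\lambda$. By F6, the elements of $L_\lambda$ definable from the parameter $X$ form an elementary substructure, which collapses to some $L_{\lambda'}$ with $\lambda'\le\lambda$. The collapse fixes $\omega$ and $X$, and by elementarity $\lambda'$ is a limit ordinal above $\omega$. Hence $\lambda'=\lambda$. Every element of $L_\lambda$ is therefore definable in $L_\lambda$ from $X$. In particular, for some formula $\chi$,
\[
Z=\{n: L_\lambda\models\chi(n,X)\}.
\]

Since $\mathcal D$ is certified, there are a $\Pi^1_1$ class $P\in\mathcal D$ and an arithmetical $\theta$ such that $\{X\}$ is the projection to the first component of
\[
Q=\{(X',(V,U)): V\in P\text{ and }\theta(X',V,U)\}.
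\]
The class $Q$ is nonempty and $\Pi^1_1$. It belongs to $\Sigma(P)$, and hence to $\mathcal D$. For \emph{every} $(X,Y)\in Q$, Lemma~\ref{bound} gives $X\in L_\gamma$ with $\gamma=\omega_1^{(X,Y)}$. As $\gamma$ is admissible and greater than $\omega$, it follows that $\lambda<\gamma$.

Consider the following statement about $n$ and $X'$: there is an ordinal $\mu$ which is the least limit ordinal above $\omega$ with $X'\in L_\mu$, and $L_\mu\models\chi(n,X')$. By F6 it is expressed over admissible sets by a single $\Sigma_1$ formula. Let $\psi^+(n,X',Y)$ say that it holds in $L_\gamma[(X',Y)]$ for $\gamma=\omega_1^{(X',Y)}$. Define $\psi^-$ in the same way from $\neg\chi$. Both relations are $\Pi^1_1$ by F5. For $(X,Y)\in Q$ we have $\lambda<\gamma$, so $\psi^+(n,X,Y)$ holds iff $n\in Z$, and $\psi^-(n,X,Y)$ holds iff $n\notin Z$. Hence $Z$ is the unique set $Z'$ such that
\[
\exists (X',Y)\in Q\ \ \forall n\,
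\big[(\psi^+(n,X',Y)\to n\in Z')\wedge(\psi^-(n,X',Y)\to n\notin Z')\big].
\]
The relations $\psi^+$ and $\psi^-$ occur only negatively, so the part after the first quantifier is $\Sigma^1_1$. Thus $\{Z\}\in\Sigma(Q)\subseteq\mathcal D$, which proves (\ref{down}). \qed
\end{proof}

The same proof applies to any other semantics for which the classes $\AS(\Pi)$ are $\Pi^1_1$ and the conclusion of Lemma~\ref{layer} holds. We now compare the four semantics for a fixed repertoire.

\begin{corollary}[The Strong VCP Is the Most Expressive]\label{compare}
For every repertoire $\Rep$, each class defined in $\Splus[\Rep]$, $\Slog[\Rep]$ or $\Flog[\Rep]$ is defined in $\Alog[\Rep]$. In particular, each set formed in one of these languages is formed in $\Alog[\Rep]$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{strong} with parts (1) and (3) of Lemma~\ref{upper}. \qed
\end{proof}

This is compatible with the observation in \cite{GZ16} that $\Splus$ accepts definitions which $\Alog$ rejects. That observation compares the semantics on one program. Corollary~\ref{compare} allows the program to change, and then the rejection of circular definitions becomes a means of expression.

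\begin{corollary}[Standard Constructs]\label{standard}
Let $card$, $sum$ and $max$ be undefined on infinite sets, and let $min$ be defined on all nonempty subsets of $\N$. The formed sets are as follows.
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
Repertoire & $\Alog$ & $\Splus$, $\Slog$, $\Flog$\\ \hline
that of $card$, $sum$, $max$ & $\Delta^1_1$ & $\Delta^1_1$\\
that of $min$, with or without these three & $\Delta^1_2$ & $\Delta^1_1$\\
any repertoire containing $\subseteq$ & $\Delta^1_2$ & $\Delta^1_2$
\end{tabular}
\end{center}
Moreover, consider any semantics for programs with $\subseteq$ which accepts all $\Alog$ answer sets and accepts only $\Flog$ answer sets. It defines every $\Sigma^1_2$ class, and so forms every $\Delta^1_2$ set.
\end{corollary}

\begin{proof}
The first row follows from Lemmas~\ref{layer} and~\ref{upper}(3), and the first column from Theorem~\ref{strong}.

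For the second row, consider an atom true of $\bar U$. Each coordinate of $\bar U$ is finite or is an argument of $min$. Let $\bar V\subseteq\bar U$. If a $min$ coordinate of $\bar V$ is empty, then $\bar V$ neither satisfies the atom nor is a support. Otherwise, on the sets between $V_j$ and $U_j$, the aggregate $min$ takes exactly the values $u\in U_j$ with $u\le\min V_j$. So whether $\bar V$ satisfies the atom, and whether it is a support, depend only on the minima of its $min$ coordinates and on its other, finite, coordinates. Both properties are arithmetical. It follows that minimal supports are finite, that being a selection is arithmetical, and that Lemma~\ref{upper}(2) applies in all three semantics. Hence their defined classes are exactly the $\Sigma^1_1$ classes.

For the remaining claims, let $K$ be the projection of a $\Pi^1_1$ class of pairs with trees $T_{X,Y}$. Use Lemma~\ref{layer} to guess $X$ and $Y$ and to make $child$ the immediate successor relation of $T_{X,Y}$. Place program $P_1$ of Example~\ref{e1} on top. In the only candidate for an answer set, all $good$ atoms hold and $c$ equals $child$. The only minimal support of $\subseteq$ in a pair $(D,D)$ is $(\emptyset,D)$. So in all four semantics, a set $H$ containing the facts establishes the set atom for $s$ iff $c[s]$ and $child[s]$ have the same value in $H$. The least closed set thus contains $good(s)$ iff no infinite path starts at $s$. The program has the same answer sets in all four semantics, and hence in every semantics between $\Alog$ and $\Flog$, and it defines $K$. The upper bound in the third row is Lemma~\ref{upper}(1). \qed
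\end{proof}

\section{Related Work}

The languages $\Alog$ and $\Splus$ are due to Gelfond and Zhang \cite{GZ14,GZ16}. Complexity results for $\Alog$ are given in \cite{GZ14,AL15}, and those for other aggregate semantics are surveyed in \cite{AFG23}. They concern finite ground programs. The relationships between the semantics are studied in \cite{CFSS19,VBD21}. Our presentation through a single relation ``$H$ establishes $C$'' follows the ternary satisfaction relations of \cite{VBD21}. We are not aware of an earlier classification of these languages over infinite domains.

The lowest level of our classification was known for programs without set atoms. Marek, Nerode and Remmel \cite{MNR94} and Schlipf \cite{Sch95} located the stable model semantics of normal programs at the first level of the analytical hierarchy. Eiter and Gottlob \cite{EG97} showed that disjunction does not raise it, and Lemma~\ref{upper}(2) rests on the same phenomenon. The closest analogue of our highest level is Schlipf's result \cite{Sch87} that circumscription over countable models has a $\Sigma^1_2$-complete existence problem and defines the $\Delta^1_2$ structures. Program $P_1$ is the classical inductive definition of the well-founded part of a relation. The use of one infinite support to obtain a universal quantifier in Lemma~\ref{test} resembles Grilliot's use of a discontinuous functional \cite{Gri71}.

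The set-theoretic methods behind Theorem~\ref{ram} are classical. The comparison of $\Pi^1_1$ classes by ranks extends the idea of Suzuki's well-ordering of the hyperdegrees of $\Pi^1_1$ singletons \cite{Suz64}. The tree in Lemma~\ref{bound} is Shoenfield's. The lemma is a variant of the result of Guaspari, Kechris and Sacks that a member $X$ of a $\Pi^1_1$ class without perfect subsets belongs to $L_{\omega_1^X}$ (see \cite{Kec75}). Bounding a branch by a sparse subset of an arbitrary infinite set is a device from the theory of encodable sets \cite{Sol78}. Our contribution is to show that the answer set languages give certified collections, to derive the ramification theorem for such collections, and to determine the collections given by the two forms of VCP.

\section{Conclusion}

The two principles of \cite{GZ16} are stated as conditions on derivations. We have studied the sets which they admit, for finite programs over $\N$ with hyperarithmetical set relations in rule bodies. In this setting we:
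\begin{itemize}
\item Proved that the formed sets always make up a level of the ramified hierarchy, and that any two of the languages are comparable in expressive power.
\item Showed that the strong VCP gives either $L_{\ck}$ or $L_{\delta^1_2}$. It is predicative in Kreisel's sense exactly when no set atom can be true of an infinite set.
\item Characterized the expressive powers under the weak VCP, and showed that they give infinitely many levels between these two.
\item Showed that the subset relation leads to all $\Delta^1_2$ sets under every semantics between $\Alog$ and $\Flog$.
\end{itemize}

The classification also tells a language designer which constructs can be compiled away. If a language defines only $\Sigma^1_1$ classes, then each of them is defined by a regular program. For every other language this fails, however many auxiliary predicates are used.

Two questions remain open. We do not have a description in terms of ordinals alone of the $\alpha$ which occur in Theorem~\ref{ram}. Nor do we have analogues of Theorem~\ref{weak} for $\Slog$ and $\Flog$ with arbitrary repertoires.

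\end{document}
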